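# The Rate-Distortion-Perception-Classification Tradeoff under Small Post-Decoding Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu, Ma and Zhang added a conditional-entropy classification constraint to rate-distortion-perception theory. They found no tradeoff between perception and classification, attributed the tradeoff seen in signal restoration to source noise, and left the four-way problem open. We study that problem when noise is added between the decoder and the classifier. Perception is the normalized Kullback-Leibler divergence of the reconstructed block from the source law. The codec has unlimited common randomness, which the classifier does not share.

For a scalar Gaussian source with any number of jointly Gaussian labels, we determine the exact four-way region whenever the noise variance is at most the mean-square error caused by optimal compression. All four constraints can be active together. The optimal code hides a digital description inside an analog reconstruction, and the converse uses Nelson's hypercontractive inequality. Without a distortion constraint, we obtain the exact rate at every noise level. In this model, source noise alone creates no perception-classification tradeoff, while every positive post-decoding noise level does.

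Above the noise threshold our Gaussian formula is accurate to half a bit, and we show that it can fail. We also find the first-order high-resolution tradeoff for smooth non-Gaussian sources with additive Gaussian labels and small noise. For finite alphabets with matched marginals, we give a single-letter region at rates below an explicit threshold.

## I. Introduction

The information bottleneck (IB) [2] measures the rate needed to keep a label predictable. Rate-distortion-perception (RDP) theory [3]–[5] measures the rate needed for a faithful and realistic reconstruction. A codec that serves both people and machines must meet both demands.

Wang, Wu, Ma and Zhang [1] combined the two in the rate-distortion-perception-classification (RDPC) function. They gave formulas for its three-way sections, RDC and RPC, for binary and scalar Gaussian sources. Their RPC formula does not depend on perception. This contrasts with the classification-distortion-perception (CDP) tradeoff in restoration [6], and they proposed source noise as the explanation. Related work treats channel noise before the decoder [7], Bernoulli representations [8], and the multi-task Gaussian IB [9]. Table I summarizes these settings.

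**Table I. Tradeoffs among rate (R), distortion (D), perception (P) and classification (C).**

| Ref. | Tradeoff | Input to the classifier |
|---|---|---|
| [3]–[5] | RDP | No classifier |
| [6] | CDP | Restored signal |
| [7] | RDPC | Signal decoded after a noisy channel |
| [1], [8] | RDC or RPC | Exact reconstruction |
| [9] | RC, many labels | Exact representation |
| This paper | RDPC | Reconstruction plus noise |

### A. Motivations

A decoded signal is often displayed, re-digitized or processed before it is classified. Conditional entropy given the exact reconstruction ignores this. It credits the classifier with information that an arbitrarily small perturbation would destroy.

Protecting information against noise requires redundancy. Redundancy moves the reconstructed block away from the law of a memoryless source. Realism and reliable classification should therefore compete, and we ask for the exact terms.

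The difficulty is that the classifier can process the whole block. The usual Gaussian test channel is then no longer optimal in general, and a converse must cover every way of embedding a channel code in the reconstruction.

### B. Our Contributions

- **The Gaussian four-way region.** Theorem 2 gives the region for a scalar Gaussian source with jointly Gaussian labels and a possibly noisy observation. It is exact below an explicit noise threshold, and within half a bit above it. Theorem 4 shows that the threshold is sharp for a clean observation.
- **The price of realism.** Theorem 3 gives the Gaussian RPC function at every noise level. Over an explicit range, tightening the perception constraint by one nat costs exactly one nat of rate.
- **Other sources.** Theorem 1 gives the region for arbitrary finite sources and labels, with matched marginals and rate below a threshold. Theorem 5 gives one high-resolution, small-noise law for smooth vector sources with additive Gaussian labels.

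Our code builds on hybrid digital-analog coding [10], [11] and on joint embedding and compression [12]. We analyze it with Poisson representations [15], [16]. Divergence constraints on embedded signals come from steganography [13], [14], where the receiver usually holds a key. The converse uses Nelson's theorem [17] in its entropic form [18]. To our knowledge, the matching of these tools and the resulting regions are new.

Section II states the problem, and Section III characterizes the tradeoffs. Section IV examines the role of the noise. Sections V–VII contain numerical values, open questions and conclusions. The longer proofs are in the appendices.

**Notations:** Logarithms are natural, and $x_+=\max\{x,0\}$. For $A\in\mathbb R^m$, the conditional entropy power is $N(A|W)=e^{2h(A|W)/m}/(2\pi e)$. We use the bound $N(A|W)\le \mathbb E\|A-f(W)\|^2/m$. We also use the conditional entropy power inequality (EPI): $N(A+G|W)\ge N(A|W)+\tau$ when $G\sim\mathcal N(0,\tau I)$ is independent of $(A,W)$.

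## II. Problem Formulation

Let $(X_i,Y_i,S_{1,i},\dots,S_{K,i})$ be i.i.d. Here $X$ is the source, $Y$ is the encoder's observation, and $S_1,\dots,S_K$ are labels, which may be correlated. A clean observation means $Y=X$.

The encoder and decoder share randomness $\Omega$ that is independent of these variables. The encoder maps $(Y^n,\Omega)$ to a discrete message $M$. The decoder maps $(M,\Omega)$ to $\hat X^n$. A memoryless channel turns $\hat X^n$ into $Z^n$. The classifier knows the code and observes only $Z^n$.

The rate constraint is $H(M|\Omega)\le nR$, as in [1], [19]. There are three further constraints.

*1) Reconstruction constraint:* $\frac1n\sum_i\mathbb E\,\Delta(X_i,\hat X_i)\le D$.

*2) Perception constraint:* $\frac1n\mathrm{KL}(p_{\hat X^n}\|p_X^{\otimes n})\le P$.

*3) Classification constraint:* $\frac1n\sum_iH(S_{k,i}|Z^n)\le C_k$ for every $k$, with differential entropy for continuous labels.

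A tuple $(R,D,P,\mathbf C)$ is *achievable* if, for every $\epsilon>0$, some code meets the constraints with each entry increased by $\epsilon$.

Every code satisfies $I(Y^n;\hat X^n)\le H(M|\Omega)$. Conversely, the strong functional representation lemma [15] realizes any channel from $Y^n$ to $\hat X^n$ exactly, with $H(M|\Omega)\le I+\log(I+1)+O(1)$, where $I=I(Y^n;\hat X^n)$. We may therefore work with channels and use the rate constraint
$$I(Y^n;\hat X^n)\le nR.$$

*Connection with previous work:* The model of [1] has $Y=X$ and $Z=\hat X$, and imposes its constraints one letter at a time.

**Remark 1.** The direction of the divergence matters for blocks. Outputting an independent source sample with probability $\delta$ makes the opposite divergence at most $\log(1/\delta)$, which vanishes after normalization.

**Remark 2.** Our converses for continuous labels are proved for the smaller quantity $h(S_k^n|Z^n)/n$. Theorems 2–5 therefore hold for that criterion too.

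## III. Characterizing the RDPC and RPC Tradeoffs

All our codes come from one construction.

**Lemma 1 (hybrid code).** *Generate $(U,\hat X)$ from $Y$, and generate $Z$ from $\hat X$ by the given channel. Suppose that $U$ is constant or $I(U;Y)<I(U;Z)$. Suppose also that $I(U;\hat X)$ and the quantities below are finite. Then*
$$R=I(Y;U,\hat X),\qquad D=\mathbb E\Delta(X,\hat X),\qquad P=\mathrm{KL}(p_{\hat X}\|p_X)+I(U;\hat X|Z)$$
*is achievable, with average reconstruction marginal tending to $p_{\hat X}$. For finite labels one may take $C_k=H(S_k|U,Z)$. For square-integrable labels in $\mathbb R^d$ one may take*
$$C_k=\frac d2\log\Big(\frac{2\pi e}{d}\,\mathbb E\|S_k-\mathbb E[S_k|U,Z]\|^2\Big).$$

*Proof:* The variable $U$ is a digital layer that the classifier decodes. Hidden randomness fills the codebook up to rate $I(U;Z)$. This leaves an entropy deficit of $I(U;\hat X)-I(U;Z)=I(U;\hat X|Z)$. See Appendix A. ∎

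### A. Finite-Alphabet Sources

In this subsection all alphabets are finite. We also require *matched marginals*: $\frac1n\sum_ip_{\hat X_i}$ must be within $\epsilon$ of $p_X$ in total variation. With $\hat X\sim p_X$, define
$$\Gamma(P)=\inf\big\{I(U;Z):\ U-\hat X-Z,\ \ I(U;\hat X|Z)\ge\min\{P,H(\hat X|Z)\}\big\}.$$

**Theorem 1.** *Let $R<\Gamma(P)$. Then $(R,D,P,\mathbf C)$ is achievable with matched marginals if and only if some channel $p_{U\hat X|Y}$ with $p_{\hat X}=p_X$ satisfies*
$$R\ge I(Y;U,\hat X),\quad D\ge\mathbb E\Delta(X,\hat X),\quad P\ge I(U;\hat X|Z),\quad C_k\ge H(S_k|U,Z)\ \ \forall k.$$
*The conditions are necessary at every rate.*

*Proof:* In the converse, $U$ consists of the classifier's observations of the other letters. See Appendix B. ∎

**Example 1.** Suppose each symbol is erased with probability $\kappa\in(0,1)$. Then $I(U;Z)=(1-\kappa)I(U;\hat X)$, so
$$\Gamma(P)=(1-\kappa)\min\{P/\kappa,H(X)\}.$$
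Take $Y=X\sim\mathrm{Bern}(1/2)$, $S=X\oplus\mathrm{Bern}(p_1)$ and Hamming distortion, with $p_1,D<1/2$. Let $R=\log2-H_b(D)<\Gamma(P)$, where $H_b$ is binary entropy.

This rate forces $X=\hat X\oplus\mathrm{Bern}(D)$ and $U-\hat X-X$. By Mrs. Gerber's lemma [20], the least classification loss is
$$C=(1-\kappa)H_b(p_1*D)+\kappa H_b\Big(p_1*D*H_b^{-1}\big((\log2-P/\kappa)_+\big)\Big),$$
where $*$ is binary convolution. It strictly decreases in $P$ up to $P=\kappa\log2$.

### B. Gaussian Source

Let $(X,Y,S_1,\dots,S_K)$ be centered, jointly Gaussian scalars. Let $X$ and $Y$ have unit variance and correlation $\sqrt\lambda\in(0,1]$. Let $\rho_k$ be the correlation of $S_k$ and $Y$, with $0<|\rho_k|<1$. Distortion is squared error, and
$$Z^n=\hat X^n+G^n,\qquad G^n\sim\mathcal N(0,\tau I),\quad \tau>0.$$

Fix $R>0$, $D\in(0,\infty]$ and $P\in[0,\infty)$, and put $u=e^{-2R}$. For a reconstruction power $v>0$, put
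$$\nu=e^{v-1-2P},\qquad c=\frac{1+v-D}{2\sqrt\lambda}.$$
These are the entropy power and the covariance with $Y$ that the reconstruction must reach. The feasible powers form the compact set
$$\mathcal V=\{v>0:\ \nu\le v,\ \ c\le\sqrt{v(1-u)}\}.$$

For $v\in\mathcal V$, define
$$q=\frac{\nu\tau}{v+\tau-\nu},\qquad \phi=\arcsin\sqrt{\frac qv},\qquad \psi=\arccos\frac{c_+}{\sqrt{v(1-u)}},$$
$$\eta_1(v)=\frac{\nu u+\tau}{v+\tau},\qquad \eta_2(v)=u+\frac{(1-u)\tau}{q+\tau}\sin^2\big((\phi-\psi)_+\big).$$
Finally, let
$$E(R,D,P)=\min_{v\in\mathcal V}\max\{\eta_1(v),\eta_2(v)\}.$$

**Theorem 2.** *In this Gaussian model, the following hold.*

*(a) Every achievable tuple has $\mathcal V\ne\emptyset$ and*
$$C_k\ge h(S_k)+\tfrac12\log\big(1-\rho_k^2+\rho_k^2E(R,D,P)\big)\qquad\forall k.\tag{1}$$

*(b) These conditions are sufficient if $\tau\le\lambda e^{-2R}$. They are also sufficient for every $\tau$ if $P=0$ or $D=\infty$.*

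*(c) In the remaining cases, any tuple satisfying them becomes achievable when $\frac12\log2$ is added to each $C_k$.*

*Proof:* The bound $\eta_1$ comes from the EPI, and $\eta_2$ comes from Lemma 2 below. A Gaussian choice in Lemma 1 meets the larger of the two. See Appendix D. ∎

Under (b), $E$ is the least mean-square error with which the classifier can estimate $Y$. One code is then optimal for all labels. The threshold $\lambda e^{-2R}$ is the distortion that optimal compression adds to the estimation error $1-\lambda$.

The main converse tool is a triangle inequality for entropy powers.

**Lemma 2.** *Let $A,B\in\mathbb R^m$ be square-integrable, and let $W$ be side information. Let $u,\xi>0$ and $\zeta\ge0$ satisfy $\xi\zeta\le u$. Suppose that, for some function $f$,*
$$N(A|B,W)\ge u,\qquad N(B|W)\ge(\xi+\zeta)^2,\qquad \tfrac1m\mathbb E\|A-B-f(W)\|^2\le u+\zeta^2.$$
*Then $N(A|W)\ge u+\xi^2$.*

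*Proof:* We apply Nelson's inequality at critical exponents, where its quadratic terms reduce to a multiple of $\|A-B\|^2$. See Appendix C. ∎

In our application, the condition $\xi\zeta\le u$ follows from decodability of the digital layer. This is why the converse and the code meet.

**Example 2.** Let $\lambda=1$, $\tau\le u$ and $2P\ge-u-\log(1-u)$. At Shannon's minimum distortion $D=u$, we have $\mathcal V=\{1-u\}$ and
$$E=u+\frac{\tau e^{-u-2P}}{1-u+\tau}.$$
Every relaxation of perception improves classification, and no finite $P$ reaches the IB value $u$.

### C. Rate-Perception-Classification Relationship

Now remove the distortion constraint. Write
$$\eta=\min_k\Big(1-\frac{1-e^{2C_k-2h(S_k)}}{\rho_k^2}\Big),\qquad x=\tau\Big(\frac1\eta-1\Big),$$
and consider the nontrivial case $0<\eta<1$. Let $v_+\ge1$ solve $v_+-1-\log v_+=2P$.

**Theorem 3.** *In the Gaussian model with $D=\infty$ and any $\tau>0$, the least achievable rate is*
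$$R(P,\mathbf C)=\frac12\log\frac1\eta+\begin{cases}0,&2P\ge x,\\[2pt] \dfrac x2-P,&x-\log(1+x)\le2P<x,\\[6pt] \dfrac12\log\dfrac{v_+}{(v_+-x)_+},&2P<x-\log(1+x).\end{cases}$$
*An infinite value means that the constraints are infeasible.*

*Proof:* Here $\psi=\pi/2$, so $\eta_2=u$. By Theorem 2, the rate is achievable exactly when $u\le\eta$ and $\eta_1(v)\le\eta$ for some $v\in\mathcal V$. The second condition reads
$$u\le\eta\,(v-x)e^{1+2P-v}.$$
The right side increases up to $v=1+x$ and then decreases. The best feasible power is thus $\min\{1+x,v_+\}$. Substitution gives the formula, because $e^{v_+-1-2P}=v_+$. ∎

The first term is the Gaussian RPC function of [1]. The second is the price of realism, which vanishes exactly when $P\ge x/2$. A jointly Gaussian test channel of power $v$ leaves error at least $(vu+\tau)/(v+\tau)>u$. It therefore cannot reach the IB rate at any finite $P$.

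## IV. The Role of Post-Decoding Noise

### A. Comparison with Source Noise

Suppose $\tau=0$. For any $v\in\mathcal V$, the Gaussian test channel of power $v$ and rate $R$ meets the distortion and perception constraints. It leaves $N(Y|\hat X)=u$, the least possible value. Thus, at a given rate, the best classification loss is the same for all feasible $(D,P)$, whatever the source noise $1-\lambda$.

For every $\tau>0$, Theorem 3 gives a strict tradeoff even when $\lambda=1$. In this model it is the noise after the decoder that creates the tradeoff. This is consistent with the examples in [1, Sec. IV], which use a fixed decision boundary or impose distortion with equality.

### B. The Noise Threshold Is Sharp

**Theorem 4.** *In the Gaussian model, let $\lambda=1$, $\tau>u$, $D=u$ and $2P>-u-\log(1-u)$. Take one label whose correlation $\rho$ is small enough that*
$$\frac1{u+\rho^{-2}-1}+\frac1\tau<\frac1u.\tag{2}$$
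*Then the memoryless Gaussian test channel attains the least achievable $C$. This value is strictly larger than the bound (1).*

*Proof:* Above noise level $u$, an optimal quantization codebook has the same mutual information as a Gaussian input, so its digital structure cannot help. A similar effect is known for good channel codes [21]. See Appendix E. ∎

### C. Non-Gaussian Sources at High Resolution

Let $Y=X\in\mathbb R^d$ have density $e^{-\Phi}$, where $\Phi\in C^2$ and $\nabla^2\Phi\preceq LI$. Assume finite second moment and finite Fisher information. Finite Gaussian mixtures with a common nonsingular covariance are examples.

Let $S$ be $X$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. Keep squared error and the Gaussian channel of variance $\tau$. Measure $R,D,P,C$ per real coordinate, and put
$$u=N(X)e^{-2R},\qquad k=e^{-2P}.$$

**Theorem 5.** *Fix $P\in(0,\infty)$ and the ratios $\tau/u\in(0,1]$ and $D/u\in(1,\infty)$. As $R\to\infty$, the least achievable classification loss is*
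$$C=\tfrac12\log\big(2\pi e\,[\sigma^2+(1+o(1))E_\infty]\big),$$
*where*
$$E_\infty=\max\Big\{ku+\tau,\ \ u+\Big(\sqrt{k\tau}-\sqrt{(1-k)(D-u)}\Big)_+^2\Big\}.\tag{3}$$

*Proof:* Neither Lemma 1 nor Lemma 2 needs a Gaussian source. The Hessian bound controls the remaining entropy terms. See Appendix F. ∎

The source enters (3) only through its entropy.

## V. Numerical Results

Table II evaluates (3) at $\tau=u/2$. The IB limit corresponds to the value $1$. For a Gaussian source, the memoryless Gaussian test channel gives $1.5$ throughout.

**Table II. Values of $E_\infty/u$ at $\tau=u/2$.**

| $e^{-2P}$ | $D=1.02u$ | $D=1.1u$ | $D=1.5u$ |
|---|---|---|---|
| 0.75 | 1.293 | 1.250 | 1.250 |
| 0.50 | 1.160 | 1.076 | 1.000 |
| 0.25 | 1.053 | 1.006 | 1.000 |

At every entry in the column $D=1.02u$, relaxing any one of $R$, $D$ and $P$ strictly improves classification. All four constraints are active there.

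## VI. Discussions

*1) Large noise:* We do not determine the Gaussian region in general when $\tau>\lambda e^{-2R}$, $P>0$ and $D<\infty$. Theorem 2 locates it within half a bit, and Theorem 4 shows that a different formula is needed. This regime resembles the vector Witsenhausen problem [22].

*2) Other sources and labels:* Theorem 1 leaves rates $R\ge\Gamma(P)$ open. Theorem 5 treats only additive isotropic Gaussian labels. For a discrete label of a continuous source, one would expect the best code to vary with the distance to the decision boundary.

*3) Limited randomness and other perception measures:* Our converses hold with any amount of common randomness, while our codes use an unlimited amount. The finite-randomness regions and their Wasserstein versions remain open.

## VII. Conclusions

We determined the scalar Gaussian RDPC region when post-decoding noise is no larger than the compression error, and the Gaussian RPC function at every noise level. The optimal reconstruction gives up some realism to carry a decodable description. Hypercontractivity and the EPI show that no code does so more efficiently. Under the stated restrictions, the same construction is optimal for finite sources and first-order optimal for smooth sources.

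## Appendix A: Proof of Lemma 1

If $U$ is constant, use the memoryless channel. Otherwise choose $\delta>0$ with $3\delta<I(U;Z)-I(U;Y)$, and put
$$L_n=\big\lceil e^{n(I(U;Z)-I(U;Y)-3\delta)}\big\rceil.$$
Let $\iota$ denote information density under the $n$-fold product law.

*Construction.* The codebook $\mathcal C$ consists of $L_n$ independent Poisson processes. Each has points $(\bar U_j,T_j)$, ordered by $T_j$, and intensity $p_U^{\otimes n}\times\mathrm{Leb}_{[0,\infty)}$. Let $B$ be uniform on $\{1,\dots,L_n\}$. Take $\mathcal C$, $B$ and the source independent. In process $B$, select
$$J=\arg\min_jT_je^{-\iota(\bar U_j;Y^n)},\qquad U^n=\bar U_J.$$
Generate $\hat X^n$ letter by letter using $p_{\hat X|UY}$.

We use the following properties of this selection rule [15], [16].

1. Given $Y^n$, the word $U^n$ has law $p_{U|Y}^{\otimes n}$, and the minimum is a standard exponential variable $\Xi$.
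2. $H(J)\le nI(U;Y)+O(\log n)$.
3. Given $Y^n$, $B$ and the selected point, the other points form Poisson processes whose intensities are at most the original ones.

Averaged over $\mathcal C$, all letters therefore have exactly the prescribed i.i.d. law. This gives the claimed distortion and marginal.

*Decoding.* The classifier searches all processes for a unique point with
$$T_j\le e^{n(I(U;Y)+\delta)},\qquad \iota(\bar U_j;Z^n)\ge n(I(U;Z)-\delta).$$
The selected point passes with probability tending to one, by property 1 and the law of large numbers.

For each $z^n$, the $p_U^{\otimes n}$-probability of passing the second test is at most $e^{-n(I(U;Z)-\delta)}$. Under the conditioning in property 3, $Z^n$ is independent of the other points. The expected number of false candidates is thus at most $2e^{-n\delta}$. Hence the error event $\mathcal E$ has vanishing probability.

Property 3 also gives $\mathbb E[J/(1+T_J)]\le1$. By Jensen's inequality,
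$$\mathbb E[1_{\mathcal E}\log J]\le\mathbb E[1_{\mathcal E}\log(1+T_J)]+\log2=o(n).$$
The last step uses $\log(1+T_J)\le|\iota(U^n;Y^n)|+\log(1+\Xi)$ and uniform integrability of i.i.d. averages. On $\mathcal E$, bound the entropy of $(B,J)$ by its cross-entropy with the law $6/(\pi^2j^2L_n)$. This yields
$$H(B,J|\mathcal C,Z^n)=o(n).\tag{4}$$

*Rate.* Put $W=(\mathcal C,B,J)$ and $H_0=H(J|\mathcal C,B)=I(W;Y^n)$. The word $U^n$ is a function of $W$, and $W-(U^n,Y^n)-\hat X^n$ is a Markov chain. Therefore
$$I(Y^n;\hat X^n|\mathcal C)\le H_0+I(W,Y^n;\hat X^n|U^n)\le nI(Y;U,\hat X)+o(n).$$

*Perception.* Data processing gives
$$I(W;\hat X^n)\le nI(U;\hat X)+I(W;Y^n|U^n)=nI(U;\hat X)+H_0-nI(U;Y).$$
By (4) and data processing, $I(B,J;\hat X^n|\mathcal C)\ge\log L_n+H_0-o(n)$. Subtracting gives
$$I(\mathcal C;\hat X^n)\le n\big(I(U;\hat X|Z)+3\delta\big)+o(n).$$
The perception bound follows from the identity
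$$\mathbb E\,\mathrm{KL}(p_{\hat X^n|\mathcal C}\|p_X^{\otimes n})=I(\mathcal C;\hat X^n)+n\,\mathrm{KL}(p_{\hat X}\|p_X).$$

*Classification.* Let $\hat U^n$ be the decoded word. For finite labels, continuity of conditional entropy gives, uniformly in $i$,
$$H(S_{k,i}|Z^n,\mathcal C)\le H(S_{k,i}|\hat U_i,Z_i)=H(S_k|U,Z)+o(1).$$
For Euclidean labels, choose a bounded estimator of $S_k$ from $(U,Z)$ whose error is within $\delta$ of optimal. Apply it to $(\hat U_i,Z_i)$. The event $\mathcal E$ adds $o(1)$ to the mean-square error. The Gaussian maximum-entropy bound and Jensen's inequality then give the stated $C_k$.

*Fixing the codebook.* Since $\mathcal C$ is independent of $Y^n$, each realization defines a valid channel. Mutual information, divergence, distortion, label losses and sums of marginals all add under concatenation of independent blocks. Concatenate many blocks with independently drawn codebooks. By the law of large numbers, some fixed sequence of codebooks meets all the averaged bounds within $\delta$. Let $\delta\downarrow0$. ∎

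## Appendix B: Proof of Theorem 1

*Converse.* Let $T$ be independent and uniform on $\{1,\dots,n\}$. Put $U=(T,(Z_i)_{i\ne T})$, and take all other single-letter variables at position $T$. Memorylessness of the source and channel gives the required Markov structure.

The distortion and classification conditions are immediate. Independence of the $Y_i$ gives
$$nR\ge\sum_iI(Y_i;\hat X^n)\ge nI(Y;U,\hat X).$$
Also,
$$H(\hat X^n)=I(\hat X^n;Z^n)+H(\hat X^n|Z^n)\le nI(\hat X;Z)+nH(\hat X|U,Z).$$
Consequently,
$$P\ge\mathrm{KL}(p_{\hat X}\|p_X)+H(\hat X)-\tfrac1nH(\hat X^n)\ge I(U;\hat X|Z).$$

By Carathéodory's theorem, $U$ can be given a bounded alphabet while preserving $p_{Y\hat X}$, $H(Y|U,\hat X)$, $H(\hat X|U,Z)$ and every $H(S_k|U,Z)$. Compactness then removes the slack $\epsilon$.

*Achievability.* Form $U'$ from $U$ by also revealing $\hat X$ on an independent event of probability $\theta$. This preserves $I(Y;U,\hat X)$ and cannot increase any label entropy.

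As $\theta$ goes from $0$ to $1$, $I(U';\hat X|Z)$ moves continuously from $I(U;\hat X|Z)$ to $H(\hat X|Z)$. Choose $\theta$ to make it equal to $\min\{P,H(\hat X|Z)\}$. Then
$$I(U';Z)\ge\Gamma(P)>R\ge I(U';Y),$$
and Lemma 1 applies. ∎

## Appendix C: Proof of Lemma 2

We use this form of Nelson's theorem [17]. Let $Q$ be the law of $m$ independent copies of a Gaussian pair with correlation $r$. If $\alpha,\beta\in[0,1]$ and $(1-\alpha)(1-\beta)\ge\alpha\beta r^2$, then, for nonnegative $f_1,f_2$,
$$\mathbb E_Q[f_1(A)f_2(B)]\le\|f_1\|_{1/\alpha}\|f_2\|_{1/\beta}.$$
For any law $\mu\ll Q$, take $f_1=(d\mu_A/dQ_A)^\alpha$ and $f_2=(d\mu_B/dQ_B)^\beta$. The Gibbs variational inequality gives
$$\mathrm{KL}(\mu\|Q)\ge\alpha\,\mathrm{KL}(\mu_A\|Q_A)+\beta\,\mathrm{KL}(\mu_B\|Q_B).\tag{5}$$

Assume first that $\zeta>0$. Put
$$y=(\xi+\zeta)^2,\quad a=\frac{\xi}{\xi+\zeta},\quad \eta=u+\xi^2,\quad \alpha=\frac{(1-a)\eta}u,\quad \beta=1-\frac{\xi\zeta}u.$$
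Under $Q$, let $B\sim\mathcal N(0,yI)$, and let $A-aB\sim\mathcal N(0,uI)$ be independent of $B$. Then $r^2=\xi^2/\eta$.

Direct calculation gives
$$1-\alpha=a\beta,\qquad (1-\alpha)(1-\beta)=\alpha\beta r^2,\qquad 2-\alpha-\beta=\frac au(u+\zeta^2).$$
The hypothesis $\xi\zeta\le u$ gives $\beta\in[0,1)$ and hence $\alpha\in(0,1]$, so (5) applies. Moreover,
$$\frac{\|A-aB\|^2}u+\frac{(1-\beta)\|B\|^2}y-\frac{\alpha\|A\|^2}\eta=\frac au\|A-B\|^2.$$

Apply (5) to the conditional law of $(A-f(W),B)$ given $W$. Expand the divergences and average over $W$. The hypotheses make all entropies finite, and we obtain
$$\alpha\log\frac\eta{N(A|W)}\le\log\frac u{N(A|B,W)}+(1-\beta)\log\frac y{N(B|W)}+\frac au\Big(\frac{\mathbb E\|A-B-f(W)\|^2}m-u-\zeta^2\Big).$$
Each term on the right is nonpositive. Hence $N(A|W)\ge\eta$.

If $\zeta=0$, apply the result with $(\xi-\delta,\delta)$ and let $\delta\downarrow0$. ∎

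## Appendix D: Proof of Theorem 2

*A reference model.* Fix $v\in\mathcal V$ and $\theta\in[0,\pi/2]$. Let $U,V,F$ be independent centered Gaussians with variances $1,q,u$. Set
$$\hat X=bU+V,\qquad Y=\ell U+aV+F,$$
where
$$b=\sqrt v\cos\phi,\qquad \ell=\sqrt{1-u}\cos\theta,\qquad a=\sqrt{(1-u)/q}\,\sin\theta.$$
Write $y=q\tau/(q+\tau)=\nu\tau/(v+\tau)$. Then $\mathbb EY^2=1$, $\mathbb E\hat X^2=v$, and
$$I(Y;U,\hat X)=R,\qquad \mathbb E[Y\hat X]=\sqrt{v(1-u)}\cos(\phi-\theta),\tag{6}$$
$$\mathrm{KL}(p_{\hat X}\|p_X)+I(U;\hat X|Z)=\frac12\Big(v-1-\log\frac{q(v+\tau)}{q+\tau}\Big)=P.\tag{7}$$

The error $\eta(\theta)=\mathrm{Var}(Y|U,Z)=u+a^2y$ increases with $\theta$. It satisfies
$$\eta\big((\phi-\psi)_+\big)=\eta_2,\qquad \eta(\theta)-\eta_1=\frac\tau{q+\tau}\Big(\frac{b^2}{v+\tau}-\ell^2\Big).\tag{8}$$
The two terms in the last bracket are the squared correlations of $U$ with $Z$ and $Y$. Thus $\eta(\theta)\ge\eta_1$ exactly when $I(U;Y)\le I(U;Z)$.

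*Converse.* Consider a code meeting the constraints without slack. Finite divergence from a Gaussian implies a finite second moment. Put
$$v=\tfrac1n\mathbb E\|\hat X^n\|^2,\qquad \bar c=\tfrac1n\mathbb E\langle Y^n,\hat X^n\rangle.$$
The normalized divergence is $\frac12(v-1-\log N(\hat X^n))$, and the distortion is $1+v-2\sqrt\lambda\,\bar c$. Hence
$$\nu\le N(\hat X^n)\le v,\qquad \bar c\ge c,\qquad u\le N(Y^n|\hat X^n)\le1-\bar c^2/v.$$
In particular, $v\in\mathcal V$.

We have $N(Z^n)\le v+\tau$ and $N(\hat X^n|Y^n)\ge\nu u$. The chain rule and the EPI give
$$N(Y^n|Z^n)=\frac{N(Z^n|Y^n)}{N(Z^n)}\ge\eta_1,\qquad N(\hat X^n|Z^n)=\frac{\tau N(\hat X^n)}{N(Z^n)}\ge y.\tag{9}$$
Data processing also gives $N(Y^n|Z^n)\ge u$.

It remains to prove $N(Y^n|Z^n)\ge\eta_2$ when $\eta_2>\max\{u,\eta_1\}$. Use the reference model with $\theta=\phi-\psi>0$. Its covariance in (6) equals $c$. By (8), $\ell^2<b^2/(v+\tau)$, so $b>0$. Define
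$$g=\frac\ell b,\qquad s=g+\frac q\tau(g-a),\qquad \xi=a\sqrt y,\qquad \zeta=(s-a)\sqrt y.$$
Since $0<\theta\le\phi$, we have $0<a\le g\le s$.

We apply Lemma 2 with $A=Y^n$, $B=s\hat X^n$, $W=Z^n$ and $f(W)=(g-s)Z^n$. Its first hypothesis holds because $N(Y^n|\hat X^n,Z^n)=N(Y^n|\hat X^n)\ge u$. Its second follows from (9), because $(\xi+\zeta)^2=s^2y$.

For the third hypothesis, compute
$$\tfrac1n\mathbb E\|A-B-f(W)\|^2=1-2g\bar c+g^2v+(s-g)^2\tau.$$
Since $\bar c\ge c$ and $g>0$, this is at most its value in the reference model. There $Y-g\hat X=F-(g-a)V$, so that value is
$$u+(g-a)^2q(1+q/\tau)=u+\zeta^2.$$

Finally, we check $\xi\zeta\le u$. Put $t=a^2q$, so $t+u=1-\ell^2$. The inequality $\ell^2<b^2/(v+\tau)$ gives both
$$g^2<\frac1{v+\tau}\qquad\text{and}\qquad t+u>\frac{q+\tau}{v+\tau}.$$
Thus $(agq)^2=tg^2q\le t(t+u)\le(t+u)^2$, and
$$\xi\zeta=a(g-a)q=agq-t\le u.$$

Lemma 2 now gives $N(Y^n|Z^n)\ge u+a^2y=\eta_2$. We have proved, at every blocklength, that
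$$N(Y^n|Z^n)\ge E(R,D,P).$$

Each $S_k^n$ is a multiple of $Y^n$ plus Gaussian noise independent of $(Y^n,Z^n)$. The conditional EPI therefore gives (1).

For codes with slack $\epsilon\downarrow0$, the powers $v$ stay in a compact subset of $(0,\infty)$. Pass to a convergent subsequence and use continuity of $\eta_1$ and $\eta_2$ in their parameters. This proves (a).

*Achievability.* Fix a minimizing $v$. Let $\theta$ be the least angle in $[(\phi-\psi)_+,\pi/2]$ for which $\ell^2\le b^2/(v+\tau)$. By (8), $\eta(\theta)=E(R,D,P)$. By (6), the distortion constraint holds provided that
$$\theta\le\phi+\psi.\tag{10}$$

Under (10), Lemma 1 and (6)–(7) give equality in (1) for every label. There are two boundary cases. If $b=0$, then $\ell=0$, and we take $U$ constant. If $b>0$ and $\ell^2=b^2/(v+\tau)$, we increase $\theta$ slightly and use closedness of the achievable set.

Condition (10) holds when $D=\infty$, because $\psi=\pi/2$. It holds when $P=0$, because $\phi=\pi/2$. It also holds when
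$$v\ge v_0:=\frac{(1-u)\tau}u.$$
Indeed, $1-u\le v/(v+\tau)$ in that case, so the angle $\phi$ is admissible and $\theta\le\phi$.

Now let $\tau\le\lambda u$, so that $v_0\le\lambda(1-u)\le1$. Suppose the minimizer has $v<v_0$. Both $v-1-\log v$ and $1+v-2\sqrt{\lambda v(1-u)}$ decrease on $(0,v_0]$. Therefore $[v,v_0]\subset\mathcal V$.

On this interval, (8) gives $\eta_2\le\eta(\phi)\le\eta_1$. Also,
$$\eta_1'(v)=\frac{\nu u(v+\tau-1)-\tau}{(v+\tau)^2}\le0,$$
because $\nu\le v\le1$. So $v_0$ is also a minimizer. This proves (b).

For (c), only a minimizer with $v<v_0$ needs treatment. Use the memoryless Gaussian channel of power $v$ and rate $R$. It meets the distortion and perception constraints, and its error is
$$\frac{vu+\tau}{v+\tau}\le\Big(1+\frac{vu}\tau\Big)\eta_1\le2E(R,D,P).$$
Each label entropy thus exceeds (1) by at most $\frac12\log2$. ∎

## Appendix E: Proof of Theorem 4

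Take codes with slack tending to zero. Below, $o(n)$ denotes $n$ times a quantity that vanishes with the slack.

The rate and distortion constraints give
$$\mathbb E\,\mathrm{KL}\big(p_{X^n|\hat X^n}\,\|\,\mathcal N(\hat X^n,uI)\big)=\frac n2\log(2\pi u)+\frac{\mathbb E\|X^n-\hat X^n\|^2}{2u}-h(X^n|\hat X^n)=o(n).$$
Talagrand's inequality [23] says that $W_2^2\le2u\,\mathrm{KL}$ when the reference law is Gaussian with covariance $uI$. We can therefore couple $X^n$ with $X'=\hat X^n+\sqrt u\,G_0$ so that $\mathbb E\|X^n-X'\|^2=o(n)$. Here $G_0$ is standard Gaussian and independent of $\hat X^n$.

We use the following consequence of [24, Props. 1–2]. Suppose two vectors have dimension and second moments $O(n)$, and mean-square distance $o(n)$. After independent Gaussian noise of fixed positive variance is added to every coordinate, their entropies differ by $o(n)$.

Apply this to $X^n$ and $X'$ with noise variance $w-u$. For each fixed $w>u$, it gives
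$$I(\hat X^n;\hat X^n+\sqrt w\,G_0)=\frac n2\log\Big(1+\frac{1-u}w\Big)+o(n).\tag{11}$$

Rescale the label to be $X^n$ plus noise of variance $\rho^{-2}-1$. Let $S'$ be $X'$ plus the same noise. The same continuity fact gives $h(S^n,Z^n)=h(S',Z^n)+o(n)$.

The vectors $S'$ and $Z^n$ observe $\hat X^n$ through independent Gaussian noises. Together they are equivalent to one observation whose precision is the left side of (2). Hence (11) determines both $h(S',Z^n)$ and $h(Z^n)$ up to $o(n)$.

It follows that $h(S^n|Z^n)/n$ has the same limit for every such sequence of codes. The memoryless Gaussian test channel is feasible and attains this limit letter by letter. Its error is $(vu+\tau)/(v+\tau)$, with $v=1-u$.

On the other hand, $\mathcal V=\{v\}$, $v<v_0$ and $\nu<v$. By (8), $E=\eta_1=(\nu u+\tau)/(v+\tau)$, which is strictly smaller. ∎

## Appendix F: Proof of Theorem 5

The Hessian bound gives
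$$\Phi(x+z)\le\Phi(x)+\langle\nabla\Phi(x),z\rangle+\tfrac L2\|z\|^2.\tag{12}$$
Integrating the resulting lower bound on $e^{-\Phi(x+z)}$ over $z$ shows that $\Phi$ is bounded below. Thus $\Phi$ is integrable under every square-integrable law. We write $\Phi(x^n)=\sum_i\Phi(x_i)$.

*Converse.* The estimates below are uniform in $n$ and continuous in the constraints, so we omit the slack. By (12) and the perception constraint,
$$h(Z^n)\le\mathbb E\Phi(Z^n)\le\mathbb E\Phi(\hat X^n)+\tfrac12ndL\tau\le h(\hat X^n)+nd(P+L\tau/2).$$
Hence $N(\hat X^n)/N(Z^n)\ge k':=ke^{-L\tau}$.

Apply (12) at $X^n$ instead, and use Cauchy-Schwarz. With $J_X=\mathbb E\|\nabla\Phi(X)\|^2/d$, this gives
$$h(Z^n)\le h(X^n)+nd\big(\sqrt{J_XD}+L(D+\tau)/2\big).$$
Hence $N(X)/N(Z^n)\ge1-o(1)$. As in (9),
$$N(X^n|Z^n)\ge\frac{uN(\hat X^n)+\tau N(X)}{N(Z^n)}\ge k'u+(1-o(1))\tau,$$
and $N(\hat X^n|Z^n)\ge y:=k'\tau$. We also have $N(X^n|Z^n)\ge N(X^n|\hat X^n)\ge u$.

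Put
$$q=\frac{k'\tau}{1-k'},\qquad a=\Big(1-\sqrt{(D-u)/q}\Big)_+.$$
Then $u+a^2y$ is the second term of (3), with $k'$ in place of $k$. It remains to treat the case $a>0$ and $u+a^2y>k'u+\tau$. The latter inequality is equivalent to $a^2q+u>q+\tau$.

Set $s=1+(q/\tau)(1-a)$, $\xi=a\sqrt y$ and $\zeta=(s-a)\sqrt y$. Then
$$\xi\zeta=a(1-a)q\le(1-a^2)q\le u,$$
and
$$\tfrac1{nd}\mathbb E\|X^n-s\hat X^n-(1-s)Z^n\|^2\le D+(s-1)^2\tau=u+\zeta^2.$$
Lemma 2 gives $N(X^n|Z^n)\ge u+a^2y$.

Since $k'\to k$, we conclude that $N(X^n|Z^n)\ge(1-o(1))E_\infty$. The conditional EPI gives the lower bound on $C$.

*Achievability.* Fix a small $\delta>0$, and put
$$u'=(1+\delta)u<D,\qquad q=\frac{\tau}{e^{2(P-\delta)}-1},$$
$$a=\max\Big\{\Big(1-\sqrt{(D-u')/q}\Big)_+,\ \sqrt{\big(1+(\tau-u)/q\big)_+}\Big\}.$$
We have $a\le1$ because $\tau\le u$. Let $V\sim\mathcal N(0,qI)$ and $F\sim\mathcal N(0,u'I)$ be independent of each other and of $(X,S)$. Define
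$$U=X-aV-F,\qquad \hat X=U+V.$$
The distortion per coordinate is $u'+(1-a)^2q\le D$.

By (12), adding independent centered Gaussian noise of vanishing variance to $X$ changes both its entropy and the mean of $\Phi$ by $o(1)$. In particular, $\mathrm{KL}(p_{\hat X}\|p_X)=o(1)$.

The pair $(U,\hat X)$ is a volume-preserving linear image of the independent pair $(X-F,V)$. Also, $Z-U=V+G$. These facts give
$$\tfrac1dI(X;U,\hat X)=R-\tfrac12\log(1+\delta)+o(1),$$
$$\tfrac1dI(U;\hat X|Z)=\tfrac1d\big(h(U|Z)-h(U|\hat X)\big)\le\tfrac12\log\frac{q+\tau}q+o(1)=P-\delta+o(1),$$
$$\tfrac1d\big(I(U;Z)-I(U;X)\big)\ge\tfrac12\log\frac{a^2q+u'}{q+\tau}-o(1).$$
The last bound is eventually positive, because $a^2q+u'\ge q+\tau+\delta u$ and all ratios are fixed. For large $R$, Lemma 1 therefore applies within the rate and perception budgets.

The estimator $U+\frac{aq}{q+\tau}(Z-U)$ of $X$ has per-coordinate error
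$$u'+\frac{a^2q\tau}{q+\tau}.$$
Its ratio to $E_\infty$ does not depend on $R$ and tends to one as $\delta\downarrow0$. Using it to estimate $S$ adds $\sigma^2$ to the error. Lemma 1 gives the matching upper bound on $C$. ∎
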